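\documentclass{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newcommand{\SO}{\widetilde{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{hyp}{Combinatorial clique hypothesis}

\begin{document}

\title{The Characteristic Polynomial of a Sparse Graph Has\\
Combinatorial Exponent $5/2$, under the Combinatorial Clique Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of coefficient growth in the characteristic polynomial of a
sparse integer matrix. We first reduce, in nearly linear time, the counting of
$5$-cliques in a graph on $N$ vertices to the characteristic polynomial of a
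$0/1$ matrix with $\SO(N^2)$ rows and $\SO(N^2)$ ones. More generally, under
the combinatorial clique hypothesis, an algorithm that avoids fast matrix
multiplication needs $(n^2\sqrt m\,b)^{1-o(1)}$ bit operations on matrices of
order $n$ with $m\geq n$ nonzero entries of $b$ bits, where $m$ and $b$ are
fixed powers of $n$. Under the same assumptions, we then prove the bound
$n^{5/2-o(1)}$ for the characteristic and minimal polynomials of simple
undirected graphs of degree at most $8$. These bounds are tight: adapting a
recursion of Villard gives a Monte Carlo algorithm that meets them with
classical matrix multiplication.
\end{abstract}

\section{Introduction}

Let $A$ be an $n\times n$ integer matrix with at most $m$ nonzero entries,
$n\leq m\leq n^2$, each of absolute value below $2^b$. The coefficients of its
characteristic polynomial $\chi_A$ have $\SO(nb)$ bits, where $\SO$ hides
factors polylogarithmic in the parameters. Dumas, Pernet and Wan \cite{DPW}
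compute $\chi_A$ by Chinese remaindering. For sparse matrices, their algorithm
\texttt{CIA} reconstructs only the minimal polynomial in this way, using
Wiedemann's method \cite{Wie}, and finds the multiplicities modulo one prime.
In the worst case there are $\SO(nb)$ primes, each costing $\SO(nm)$. For a
sparse graph this is $\SO(n^3)$ bit operations, for an output of $\SO(n^2)$
bits. They ask how much lifting and block methods \cite{Sto,KV} can improve on
this approach. The underlying question is whether the growth of the
coefficients has to be paid for at all.

Work since then has concerned upper bounds. The multiplicities can be found
without dense elimination \cite{DPS}. If matrices are multiplied in
$O(n^\omega)$ operations, $\omega>2$, the characteristic polynomial costs
$O(n^\omega)$ operations over a field \cite{NP}. Villard has recently
obtained the same bound over any commutative ring \cite{Vil26}. His method
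absorbs the growth of degrees in an auxiliary variable at no extra cost, so
one may hope that the growth of integers is free for sparse matrices too.

The lower bounds we know of leave room for this hope. The polynomial $\chi_A$
determines the number of closed walks of each length. It is therefore as hard
as finding a triangle, an idea also used in \cite{MNSUW}, or a directed cycle
of fixed length, for which Lincoln, Vassilevska Williams and Williams
\cite{LVW} prove conditional bounds of the form $(nm)^{1-o(1)}$. These
arguments need $\chi_A$ only modulo one small prime, and they give nothing
above $n^2$ when $m=O(n)$. We use the following standard assumption; see
\cite{ABV,LVW}.

\begin{hyp}
For every $k\geq3$ and $\delta>0$, no combinatorial algorithm, even
randomized, detects a $k$-clique in a graph on $N$ vertices in time
$O(N^{k-\delta})$.
\end{hyp}

Here \emph{combinatorial} means that no Strassen-like matrix multiplication is
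used. We allow fast arithmetic on integers and polynomials. The word has no
agreed formal definition, so our two main theorems are stated as
unconditional reductions, with explicit sizes and costs. The lower bounds are
their corollaries. Under the hypothesis, and for combinatorial algorithms, we
obtain the following.
\begin{itemize}
\item If $m$ and $b$ are fixed powers of $n$, computing $\chi_A$ takes
$(n^2\sqrt m\,b)^{1-o(1)}$ bit operations. Computing it modulo
$h\leq nb/\sqrt m$ small primes takes $(nmh)^{1-o(1)}$, which is the cost of
$h$ separate runs of Wiedemann's method (section \ref{sec:crt}).
\item For simple undirected graphs of degree at most $8$, the bound is
$n^{5/2-o(1)}$. For $\theta=\frac12,\frac13,\frac14,\dots$, computing the
$n^\theta$ leading coefficients, or all eigenvalues to $n^\theta$ bits,
already takes $n^{2+\theta-o(1)}$ bit operations (section \ref{sec:graphs}).
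\end{itemize}
The idea is that $\chi_A$ can be evaluated in two independent ways, at a point
and at a prime. The point selects one vertex of a clique, the prime selects
another, and a trace counts the triangles adjacent to both. Weights have been
used before to carry part of a clique, for instance in \cite{BS}. Here the
large numbers are produced by the characteristic polynomial itself, from an
input made of zeros and ones.

To show that the bounds for $\chi_A$ are tight, section \ref{sec:algo}
transfers Villard's recursion \cite{Vil26} to sparse integer matrices, within
the framework of \texttt{CIA}. This gives a Monte Carlo algorithm using
$\SO(n^2\sqrt m\,b)$ bit operations with classical matrix multiplication. With
fast multiplication, its exponent on sparse graphs is $3-1/(\omega-1)$. The
restriction to combinatorial algorithms is therefore necessary for the bound
$5/2$, and any exponent above $2$ valid for all algorithms would imply that
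the exponent of matrix multiplication exceeds $2$.

\section{Chinese remaindering and cliques}\label{sec:crt}

We write $\rho_A(z)=\det(I-zA)$. The first coefficients of $\rho_A$ are the
leading coefficients of $\chi_A$. Padding $A$ with zero rows and columns does
not change $\rho_A$. Time is counted in bit operations.

\subsection{Selecting vertices by a point and by a prime}

An \emph{instance of shape $(s,d,h)$} is a graph with five vertex classes:
$V_1,V_2,V_3$ of size $s$, $V_4=\{1,\dots,d\}$, and $V_5$ of size $h$. We want
to count its \emph{transversal cliques}, which have one vertex in each class.
We write $\sim$ for adjacency, and $[\,\cdot\,]$ for the indicator of a
condition. Let $X_1,X_2,X_3$ be the adjacency matrices indexed by
$V_1\times V_2$, $V_2\times V_3$ and $V_3\times V_1$.

Take the $3h$ smallest primes larger than $\max(s,d,2)$. A sieve finds them in
time $\SO(s+d+h)$. Multiplying them three by three gives coprime moduli
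$q_j>s^3$, for $j\in V_5$. For $v\in V_1\cup V_2\cup V_3$, define a polynomial
$\delta_v$ and an integer $0\leq w_v<\prod_j q_j$ by
\begin{equation}\label{eq:masks}
\delta_v(z)=\sum_{i\in V_4,\ i\sim v}\ \prod_{i'\in V_4\setminus\{i\}}(z+i'),
\qquad w_v\equiv[v\sim j]\pmod{q_j}\quad(j\in V_5).
\end{equation}
Let $\Delta_k=\diag(w_v\delta_v)_{v\in V_k}$ and
$\tau(z)=\tr(\Delta_1X_1\Delta_2X_2\Delta_3X_3)$. The degree of $\tau$ is less
than $3d$, and its coefficients have $\SO(d+h)$ bits.

\begin{lem}\label{lem:masks}
The number of transversal cliques can be computed in time $\SO(d(d+h))$ from
$\tau$, or from its images modulo the $3h$ primes.
\end{lem}

\begin{proof}
For $i\in V_4$ we have $\delta_v(-i)=c_i\,[v\sim i]$, where
$c_i=(-1)^{i-1}(i-1)!\,(d-i)!$ is invertible modulo every $q_j$. The
polynomial $\tau$ is the sum of $\prod_{k}w_{v_k}\delta_{v_k}$ over the
triangles $(v_1,v_2,v_3)\in V_1\times V_2\times V_3$. Hence
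\[
\tau(-i)\equiv c_i^3\,T_{ij}\pmod{q_j},
\]
where $T_{ij}$ counts the triangles whose vertices are all adjacent to $i$ and
to $j$. As $0\leq T_{ij}\leq s^3<q_j$, this determines $T_{ij}$. The answer is
$\sum_{i\sim j}T_{ij}$. Remainder trees and multipoint evaluation
\cite[Chapter 10]{GG} give the cost.
\end{proof}

\subsection{Sparse matrices: a reduction in nearly linear time}

Writing out all the $\delta_v$ would take about $sd^2$ bits, which is too
much. We generate them by paths, in the manner of Valiant \cite{Val}. In a
weighted directed graph, the \emph{value} of a path is the product of its
weights times $z^{\text{length}}$.

\begin{lem}\label{lem:return}
Let $A$ be the matrix of a weighted directed graph, and let $Z$ be a set of
vertices meeting every directed cycle. For $u,v\in Z$, let $F_{uv}$ be the sum
of the values of the paths of positive length from $u$ to $v$ with no interior
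vertex in $Z$. If $F=z^eM(z)$ with $M$ a polynomial matrix and $e\geq1$, then
\[
\rho_A\equiv1-z^e\tr M\pmod{z^{2e}}.
\]
\end{lem}

\begin{proof}
Split $A$ into blocks, with index $1$ for $Z$ and $2$ for its complement. The
block $A_{22}$ is nilpotent, so $\det(I-zA_{22})=1$. The Schur complement of
this block in $I-zA$ is
$I-zA_{11}-z^2A_{12}(I-zA_{22})^{-1}A_{21}=I-F$. Thus $\rho_A=\det(I-z^eM)$.
\end{proof}

\begin{thm}\label{thm:directed}
Given an instance of shape $(s,d,h)$ and an integer $b\geq1$, one can
construct in time $\SO(s(s+d+h))$ a matrix $A$ of order $n=\SO(s(d+h/b))$,
with $O(s^2+n)$ nonzero entries, all in $\{1,\dots,2^b-1\}$, having the
following property. The number of transversal cliques can be computed in time
$\SO(d(d+h))$ from $3d$ coefficients of $\chi_A$, or from their images modulo
$3h$ primes of $O(\log(2sdh))$ bits.
\end{thm}

\begin{proof}
A \emph{gadget} for a polynomial is an acyclic weighted graph with a marked
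source and sink, such that the values of the paths from source to sink add up
to that polynomial. Gadgets in series multiply, and gadgets in parallel add.

\emph{Integers.} Let $w=\sum_{k<\ell}a_k2^{bk}$ with $0\leq a_k<2^b$. Take
vertices $x_0,\dots,x_{\ell-1}$ and $y_0,\dots,y_{\ell-1}$. Join $x_k$ to
$x_{k+1}$ by two paths of length $2$, each of weight $2^{b-1}$. Join $y_k$ to
$y_{k+1}$ by one path of length $2$ and weight $1$. Add an arc of weight $a_k$
from $x_k$ to $y_k$. With source $x_0$ and sink $y_{\ell-1}$, this is a gadget
of size $O(\ell)$ for $wz^{2\ell-1}$.

\emph{Linear factors.} Let $\lambda=2\lceil\log_2(d+1)\rceil-1$ and
$1\leq i\leq d$. The same construction in base $2$ gives a gadget for
$iz^\lambda$ with all weights equal to $1$. In parallel with a path of length
$\lambda+1$, it gives $z^\lambda(z+i)$.

\emph{The polynomials $\delta_v$.} Take new vertices $x_0,\dots,x_d$ and
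$y_0,\dots,y_d$. For each $i$, put a gadget for $z^\lambda(z+i)$ from
$x_{i-1}$ to $x_i$, and another from $y_{i-1}$ to $y_i$. If $i\sim v$, add a
path of length $\lambda$ and weight $1$ from $x_{i-1}$ to $y_i$. A path from
$x_0$ to $y_d$ changes sides exactly once, and skips the corresponding factor.
We get a gadget of size $O(d\lambda)$ for $z^{\lambda d}\delta_v$.

Now let $\ell=\lceil b^{-1}\log_2\prod_jq_j\rceil$. Composition in series
gives, for each $v$, a gadget of size $O(d\lambda+\ell)$ for
$z^ew_v\delta_v$. The exponent $e=\lambda d+2\ell-1\geq d$ does not depend on
$v$. For every edge $uv$ in $V_1\times V_2$, $V_2\times V_3$ or
$V_3\times V_1$, add an arc of weight $1$ from the sink of $u$ to the source
of $v$. Let $A$ be the matrix of the resulting graph. Its order and number of
entries are as stated. Each $w_v$ is obtained in time $\SO(h)$ by fast Chinese
remaindering, which gives the construction time.

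Apply lemma \ref{lem:return} to the set $Z$ of sources of the gadgets of
$V_1$. Then $F=z^{3(e+1)}\Delta_1X_1\Delta_2X_2\Delta_3X_3$, so
\[
\rho_A\equiv1-z^{3(e+1)}\tau(z)\pmod{z^{6(e+1)}}.
\]
Since $\deg\tau<3d<3(e+1)$, the coefficients of $-\tau$ are $3d$ consecutive
coefficients of $\rho_A$. Lemma \ref{lem:masks} finishes the proof.
\end{proof}

Five copies of the vertex set of a graph on $N$ vertices form an instance of
shape $(N,N,N)$, with $120$ transversal cliques for each $5$-clique. For
$b=1$, we get a $0/1$ matrix of order $\SO(N^2)$ with $\SO(N^2)$ ones. The
whole reduction then takes time $\SO(N^2)$.

\subsection{The cost of each prime}

\begin{cor}\label{cor:directed}
Assume the combinatorial clique hypothesis for $k=5$. Fix $1\leq\mu\leq2$,
$\beta\geq0$ and $\varepsilon>0$. Consider integer matrices of order $n$ with
at most $n^\mu$ nonzero entries, of at most $\lceil n^\beta\rceil$ bits.
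\begin{enumerate}
\item[(i)] No combinatorial algorithm computes $\chi_A$ in time
$O(n^{2+\mu/2+\beta-\varepsilon})$.
\item[(ii)] Fix $0\leq\eta\leq1-\mu/2+\beta$. No combinatorial algorithm
computes $\chi_A$ modulo $\lceil n^\eta\rceil$ given primes of $O(\log n)$
bits in time $O(n^{1+\mu+\eta-\varepsilon})$.
\end{enumerate}
\end{cor}

\begin{proof}
In case (i) put $\eta=1-\mu/2+\beta$, so that the two exponents agree. Suppose
that such an algorithm exists. Given a graph on $N$ vertices, define $R$ by
$R^{\max(\mu/2,\eta)}=N$, and let
\[
s=\lceil R^{\mu/2}\rceil,\quad d=\lceil R^{1-\mu/2}\rceil,\quad
h=\lceil R^\eta\rceil,\quad b=\lceil R^\beta\rceil .
\]
Cut five copies of the vertex set into pieces of sizes $s,s,s,d,h$, completed
by isolated vertices. This gives $O(N^5/(s^3dh))$ instances, and
$s^3dh=\Theta(R^{1+\mu+\eta})$.

For each instance, theorem \ref{thm:directed} produces a matrix of order
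$\SO(R)$ with $\SO(R^\mu)$ nonzero entries. After padding to a suitable order
$n\geq R$ with $n=\SO(R)$, it belongs to the class considered. One call in
case (i), or three calls in case (ii), solve the instance. A randomized
algorithm is repeated $O(\log N)$ times, and the majority answer is kept.
Since $d\leq s$, the other work is $\SO(s^2dh)$ per instance. The total is
$\SO(N^5(R^{-\varepsilon}+s^{-1}))$, which contradicts the hypothesis.
\end{proof}

\section{Toward undirected graphs}\label{sec:graphs}

In an undirected graph a walk can turn back, and the gadgets above fail. We
replace them by an \emph{orthogonal} matrix $W$, because the symmetric matrix
$W+W^T$ then determines $\rho_W$. This use of $W+W^T$ appears in the work of
Janzing and Wocjan \cite{JW}. Our difficulty is to make $W$ orthogonal with
entries in $\{0,\pm\frac12,\pm1\}$, while keeping the computation exact and
the order almost unchanged.

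\subsection{Orthogonal networks}

Let
\[
\Theta=\frac12\left[\begin{array}{rrrr}
1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{array}\right].
\]
A \emph{layer} of width $w$ is a $w\times w$ matrix
$\Omega\diag(z^{e_1},\dots,z^{e_w})$. Here $e_i\in\{0,1\}$, and $\Omega$ is
obtained from $\diag(\Theta,\dots,\Theta,1,\dots,1)$ by signed permutations of
the rows and columns. A \emph{network} of depth $\ell$ is a product of $\ell$
layers. It is \emph{constant} if all the $e_i$ vanish. In that case it is
orthogonal, and its transpose is a network.

A network \emph{encodes} a square matrix $M$ if $M$ is its leading block. As
with the block encodings of \cite{GSLW}, there are two composition rules.
Networks placed side by side encode $\diag(M_1,M_2)$, after a permutation of
the coordinates. The widths add, and the depth is the larger of the two. If
$M_1$ and $M_2$ both have order $s$, we can instead let the networks share the
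first $s$ coordinates and no others. Their product then encodes $M_1M_2$. The
depths add, and the widths at most add.

We will also \emph{complete} integer vectors. Subtracting the largest possible
square from an integer $x\geq0$ leaves at most $2\sqrt x$. An integer vector
of squared norm at most $4^\kappa$, $\kappa\geq1$, can thus be brought to
squared norm exactly $4^\kappa$ with $O(\log2\kappa)$ more coordinates.

The next lemma is the column reduction of Amy, Glaudell and Ross \cite{AGR},
which follows Giles and Selinger \cite{GS}.

\begin{lem}\label{lem:column}
If $y\in\Z^w$ and $\|y\|^2=4^\kappa$, a constant network of width $w$ and
depth $\kappa+1$ sends $2^{-\kappa}y$ to the first basis vector $\e_1$. It is
found in time $\SO(w(\kappa+1)^2)$.
\end{lem}

\begin{proof}
For $\kappa=0$, use a signed permutation. Otherwise, the number of odd entries
of $y$ is a multiple of $4$. Change signs to make them $1$ modulo $4$, and
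apply $\Theta$ to them four by four. All entries are now even. Divide by $2$
and use induction.
\end{proof}

\begin{lem}\label{lem:poly}
Let $\varphi=\sum_{i=1}^ka_iz^{e_i}$ with $a_i\in\Z$. Let $\kappa\geq1$
satisfy $4^\kappa\geq\max(k,\sum a_i^2)$. Then $4^{-\kappa}\varphi$ is encoded
by a network of width $k+O(\log2\kappa)$ and depth $2\kappa+2+\max e_i$.
\end{lem}

\begin{proof}
Complete $(a_1,\dots,a_k)$ and $(1,\dots,1)$ into vectors $y$ and $y'$, using
disjoint sets of new coordinates. Let $Q,Q'$ be their networks from lemma
\ref{lem:column}. The first rows of $Q$ and $Q'$ are $2^{-\kappa}y^T$ and
$2^{-\kappa}y'^T$. So the leading entry of
$Q\diag(z^{e_1},\dots,z^{e_k},1,\dots,1)Q'^T$ is $4^{-\kappa}\varphi$. The
diagonal factor is a product of $\max e_i$ layers.
\end{proof}

For a dense matrix of order $t$, we cannot afford one coordinate per entry.
The following lemma keeps both the width and the depth nearly linear.

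\begin{lem}\label{lem:dense}
Let $t\geq2$ be a power of two. There is $\kappa=O(\log t)$ such that, for
every $0/1$ matrix $X$ of order $t$, the matrix $2^{-\kappa}X$ is encoded by a
constant network of width and depth $\SO(t)$. It is found in time $\SO(t^3)$.
\end{lem}

\begin{proof}
We first append integer rows to $X$ until its columns are orthogonal. Choose
$\gamma=O(\log t)$ with $(\gamma+1)t<2^\gamma$. Suppose that the current Gram
matrix of the columns is block diagonal with blocks of order $u$, and that its
off-diagonal entries are below $2^\gamma$ in absolute value. This holds at the
start with $u=t$, since these entries are at most $t$.

In each block, let $C$ be the upper right quarter. Write
$-C=\sum_{j<\gamma}2^jC_j$, where the $C_j$ have entries in $\{0,\pm1\}$. For
each $j$, append the rows $[\,2^jI\mid C_j\,]$, supported on the columns of
the block. This adds
\[
\left[\begin{array}{cc}\sum_j4^jI&-C\\-C^T&\sum_jC_j^TC_j\end{array}\right]
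\]
to the block, which therefore splits in two. The remaining off-diagonal
entries change by at most $\gamma u/2$. Over $u=t,t/2,\dots,2$, these changes
add up to less than $\gamma t$, so the bound $2^\gamma$ is maintained.

After $\log_2t$ stages the columns are orthogonal. We have appended
$\frac12\gamma t\log_2t$ rows, with entries below $2^\gamma$. So the squared
column norms are at most $4^\kappa$, for some $\kappa=O(\log t)$ depending only
on $t$. Complete each column on coordinates of its own, and divide by
$2^\kappa$. This gives orthonormal vectors
$\psi_1,\dots,\psi_t\in2^{-\kappa}\Z^w$, with $w=\SO(t)$, whose first $t$
coordinates form $2^{-\kappa}X$.

We now use reflections, as Kliuchnikov does \cite{Kli}. Work in
$\Q^t\oplus\Q^w$, with the $\psi_j$ in the second summand. Let $Q_j$ be the
network of lemma \ref{lem:column} acting on that summand and sending $\psi_j$
to $\e_{t+1}$. Let $P_j$ exchange the coordinates $j$ and $t+1$. Then
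$Q_j^TP_jQ_j$ exchanges $\e_j$ and $\psi_j$, and fixes the vectors orthogonal
to both. The product of these $t$ networks sends every $\e_j$ to $\psi_j$.
Finally, exchange the first $t$ coordinates with the next $t$. The result
encodes $2^{-\kappa}X$ and has depth $t(2\kappa+3)+1$. The time is dominated
by the classical products $X^TX$ and $C_j^TC_j$.
\end{proof}

\subsection{From networks to graphs}

The characteristic polynomial of a graph is that of its adjacency matrix.

\begin{lem}\label{lem:graphs}
Let a network $\Psi$ of width $w$ and depth $\ell\geq1$ encode $M(z)$. In time
$\SO(w\ell)$ one can construct four simple undirected graphs, with $O(w\ell)$
vertices and degree at most $8$, having the following property. For any odd
$q$, the polynomial $\tr M$ modulo $q$ can be computed from the $3\ell+2$
leading coefficients of their characteristic polynomials, with $\SO(\ell^2)$
operations modulo $q$.
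\end{lem}

\begin{proof}
Let $s$ be the order of $M$. The matrix $\Psi'=\diag(I_s,z^{\ell+1}I)\Psi$ is
a network of depth $\ell'=2\ell+1\geq3$. We have $\deg\tr M\leq\ell$ and
$\tr\Psi'\equiv\tr M$ modulo $z^{\ell+1}$. Write
$\Psi'=\prod_{k=1}^{\ell'}\Omega_k\diag(z^{e_{k,1}},\dots,z^{e_{k,w}})$.

\emph{An orthogonal matrix.} Take vertices $(k,i)$, for $k$ modulo $\ell'$ and
$1\leq i\leq w$. If $e_{k,i}=0$, let $\pi(k,i)=(k+1,i)$. Otherwise let
$\pi(k,i)$ be a new vertex, with an arc of weight $1$ to $(k+1,i)$. Put an arc
of weight $(\Omega_k)_{i'i}$ from $(k,i')$ to $\pi(k,i)$. Up to row and column
permutations, the matrix $W$ of this graph is a direct sum of the $\Omega_k$
and an identity matrix. It is thus orthogonal, of order $n_0\leq2w\ell'$.
Lemma \ref{lem:return}, applied to the vertices $(1,i)$, gives
$F=z^{\ell'}\Psi'$ and
\[
\rho_W\equiv1-z^{2\ell+1}\tr M\pmod{z^{3\ell+2}}.
\]

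\emph{A symmetric matrix.} Let $B=2(W+W^T)$. The graph of $W$ has no cycle of
length $1$ or $2$. So $B$ has zero diagonal and entries in $\{0,\pm1,\pm2\}$.
In each row, the absolute values add up to at most $8$. From
$(I-zW)(I-zW^T)=(1+z^2)I-zB/2$ we get
\[
\rho_W(z)^2=(1+z^2)^{n_0}\,\rho_B\!\left(\frac{z}{2(1+z^2)}\right).
\]
As $q$ is odd, a series with constant term $1$ has a unique square root with
constant term $1$ modulo $q$. Hence the first $3\ell+2$ coefficients of
$\rho_B$ give those of $\rho_W$, in $\SO(\ell^2)$ operations.

\emph{Removing weights and signs.} We use twice the identity for $2$-lifts
\cite{BL}:
\[
\rho_{B_1\bowtie B_2}=\rho_{B_1+B_2}\,\rho_{B_1-B_2},\qquad\text{where }
B_1\bowtie B_2=\left[\begin{array}{cc}B_1&B_2\\B_2&B_1\end{array}\right].
\]
First let $B_1$ be the matrix of signs of $B$, and $B_2=B-B_1$. Then
$\rho_B=\rho_{B_1\bowtie B_2}/\rho_{B_1-B_2}$, and both matrices on the right
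have entries in $\{0,\pm1\}$. Write each of them as $C=C_+-C_-$, where $C_+$
and $C_-$ are $0/1$ matrices with disjoint supports. Then
$\rho_C=\rho_{C_+\bowtie C_-}/\rho_{C_++C_-}$. The four resulting $0/1$
matrices are symmetric, with zero diagonal and row sums at most $8$. All the
divisions are by series with constant term $1$.
\end{proof}

\subsection{Bounded degree: the reduction}

Lemma \ref{lem:poly} is efficient only for polynomials with few terms. We
therefore group vertices into tuples, as in \cite{NePo}, and select a tuple
one vertex at a time. We also replace the triangle by a cycle of length
$2a+1$, using the overlapping windows of \cite{LVW}. The case $a=1$ gives the
exponent $5/2$.

\begin{thm}\label{thm:graphs}
Fix integers $a\geq1$ and $L\geq2$, and let $k=(2a+3)L$. Given a graph $G$ on
$N$ vertices, one can construct four simple undirected graphs of degree at
most $8$, with $\SO(N^{(a+1)L+1})$ vertices, such that the number of
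$k$-cliques of $G$ can be recovered from the $\SO(N^L)$ leading coefficients
of their characteristic polynomials. The construction and the recovery take
time $\SO(N^{(a+2)L})$.
\end{thm}

\begin{proof}
Add isolated vertices so that $N\geq2$ is a power of two, and number the
vertices from $1$ to $N$. Let $t=N^L$ and $c=2a+1$. Two $L$-tuples of vertices
are \emph{compatible} if their $2L$ entries are pairwise adjacent, and hence
distinct. Each $k$-clique corresponds to $k!$ sequences of $c+2$ pairwise
compatible tuples.

Let $X$ be the $0/1$ matrix of order $t^a$ indexed by sequences of $a$ tuples,
defined as follows. It has a $1$ in row $(u_1,\dots,u_a)$ and column
$(u_2,\dots,u_{a+1})$ whenever $u_1,\dots,u_{a+1}$ are pairwise compatible,
and zeros elsewhere. Any two positions on a cycle of length $c$ are at
distance at most $a$. The closed walks of length $c$ in $X$ therefore
correspond to the sequences $(u_1,\dots,u_c)$ of pairwise compatible tuples.
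Up to row and column permutations, $X$ is block diagonal, with one block of
order $t$ for each $(u_2,\dots,u_a)$.

Group the $ct$ smallest primes above $t$ into coprime odd moduli $q_j>t^c$,
one for each tuple $j$. For a tuple $u$, let $0\leq w_u<\prod_jq_j$ be $1$
modulo $q_j$ if $u$ and $j$ are compatible, and $0$ modulo $q_j$ otherwise.
Define $\delta_u$ as in (\ref{eq:masks}) with $V_4=\{1,\dots,N\}$, where
$i\sim u$ now means that $i$ is adjacent to every entry of $u$. Let $\Delta$
be the diagonal matrix whose entry at $(u_1,\dots,u_a)$ is
$w_{u_1}\delta_{u_1}(y_1)\cdots\delta_{u_1}(y_L)$, and put
\[
\tau(y_1,\dots,y_L)=\tr\big((\Delta X)^c\big).
\]
Let $i=(i_1,\dots,i_L)$ and $j$ be compatible tuples. As in lemma
\ref{lem:masks},
\[
\tau(-i_1,\dots,-i_L)\equiv(c_{i_1}\cdots c_{i_L})^c\,T_{ij}\pmod{q_j},
\]
where the $c_{i_l}$ are the units of that lemma for $d=N$. Here
$T_{ij}\leq t^c$ counts the sequences of $c$ tuples that are compatible with
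each other, with $i$ and with $j$. So the images of $\tau$ modulo the $q_j$
give the number of $k$-cliques. The degree of $\tau$ in each variable is less
than $cN$. We can thus substitute $y_l=z^{(cN)^{l-1}}$ without losing any
information.

After this substitution, $(\Delta X)^c$ is a product of $c(L+2)$ factors, of
three kinds.
\begin{itemize}
\item The matrix $X$. We apply lemma \ref{lem:dense} to each of its blocks.
\item A diagonal matrix of integers with $\SO(t)$ bits. We apply lemma
\ref{lem:poly} to each entry, with a common $\kappa=\SO(t)$.
\item A diagonal matrix of polynomials of degree $O(t)$, with at most $N$
terms and coefficients of $\SO(N)$ bits. We apply lemma \ref{lem:poly} to each
entry, with a common $\kappa=\SO(N)$.
\end{itemize}
By the composition rules, $(\Delta X)^c$ divided by a known power of $2$ is
encoded by a network of width $\SO(Nt^a)$ and depth $\SO(t)$. Lemma
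\ref{lem:graphs} gives the four graphs.

The blocks of $X$ take time $t^{a-1}\SO(t^3)$. There are $O(t)$ distinct
diagonal entries, and lemma \ref{lem:column} takes time $\SO(t^2+N^3)$ for
each. Writing the graphs takes time $\SO(Nt^{a+1})$. The coefficients used in
the recovery have $\SO(t)$ bits. For each of the $t$ moduli, time $\SO(t^2)$
suffices to reduce them, compute $\tau$ and evaluate it at the $t$ points.
Since $L\geq2$, the total is $\SO(t^{a+2})$.
\end{proof}

\begin{cor}\label{cor:graphs}
Assume the combinatorial clique hypothesis. Let $\theta=1/(a+1)$ for an
integer $a\geq1$, and let $\varepsilon>0$. For simple undirected graphs with
$n$ vertices and degree at most $8$, no combinatorial algorithm computes
either of the following in time $O(n^{2+\theta-\varepsilon})$:
\begin{enumerate}
\item[(i)] the $\lceil n^\theta\rceil$ leading coefficients of the
characteristic polynomial;
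\item[(ii)] all the eigenvalues, with multiplicities, to within
$2^{-n^\theta}$.
\end{enumerate}
In particular, none computes the characteristic polynomial in time
$O(n^{5/2-\varepsilon})$.
\end{cor}

\begin{proof}
We may assume $\varepsilon<\theta$. Take $L\geq3/\varepsilon$. For large $N$,
pad the graphs of theorem \ref{thm:graphs} with isolated vertices up to
$n=N^{(a+1)(L+1)}$. The number $J=\SO(N^L)$ of coefficients needed satisfies
$J\log n=o(n^\theta)$, because $n^\theta=N^{L+1}$. An algorithm for (i) would
count the $k$-cliques in time $O(N^{k-1})$, since
\[
(2+\theta-\varepsilon)(a+1)(L+1)=k+2a+3-\varepsilon(a+1)(L+1)\leq k-1 .
\]

For (ii), round the approximate eigenvalues $\tilde\lambda_i$ to $n^\theta$
binary places. The true eigenvalues lie in $[-8,8]$. For $j\leq J$, the
coefficient of $z^j$ in $\prod_i(1-\tilde\lambda_iz)$ is therefore within
$\binom nj\,j\,9^{j-1}2^{1-n^\theta}<\frac12$ of the true one, which is an
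integer. A product tree truncated at degree $J$ computes these coefficients in
time $\SO(nJn^\theta)=\SO(n^2)$. We conclude as for (i).
\end{proof}

\section{A matching algorithm over the integers}\label{sec:algo}

We keep the two stages of \texttt{CIA}: the integer minimal polynomial first,
then the multiplicities modulo one prime. Let $2<\omega\leq3$ be such that
matrices of order $r$ are multiplied in $O(r^\omega)$ ring operations. Let
$\bar n$ be the least power of two with $\bar n\geq n$. Block sizes $r$ are
powers of two dividing $\bar n$, and $D_r=\bar n/r$.

\subsection{Block sequences}

Let $A$ be a matrix of order $n$ over a field $K$. Write its invariant factors
as $f_1,f_2,\dots$, where $f_{i+1}$ divides $f_i$ and the list is extended by
ones. Let $\nu_r=\deg(f_1\cdots f_r)$. For $U\in K^{r\times n}$ and
$V\in K^{n\times r}$, let $S_i=UA^iV$. Let $H_D=(S_{i+j})_{0\leq i,j<D}$, and
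let $H_\infty$ be the infinite block Hankel matrix. We use three known facts;
see \cite[\S2]{KV} and \cite[Theorems 2.6 and 2.7]{HNRS}.
\begin{enumerate}
\item[(B1)] We always have $\rank H_\infty\leq\nu_r$. If the entries of $U$
and $V$ are indeterminates, then $\rank H_D=\nu_r$ for $D\geq n/r$.
\item[(B2)] If $\rank H_D=\rank H_\infty$, the left and right minimal matrix
generators of $(S_i)$ have degree at most $D$. One of them, $P$, is computed
from $S_0,\dots,S_{2D}$ in $\SO(r^\omega D)$ field operations. Expanding the
associated matrix fraction gives $S_0,\dots,S_{4D}$ within the same bound.
\item[(B3)] We have $\deg\det P=\rank H_\infty$. If this rank is $\nu_r$, then
$\det P$ is a scalar multiple of $f_1\cdots f_r$.
\end{enumerate}

A dense $U$ would be too expensive to apply. The projections of \cite{EGGSV}
require a preconditioning that changes $\chi_A$. We use the following ones
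instead. Let $U_r$ denote the first $r$ rows of $U$, and $V_r$ the first $r$
columns of $V$.

\begin{lem}\label{lem:proj}
There is an absolute constant $c_0$ with the following property. Given a block
size $r_0$ and a subset of $K$ with $c_0n^2$ elements, one can draw
$U\in K^{r_0\times n}$ and $V\in K^{n\times r_0}$ so that $U$ is applied to a
vector in $\SO(n)$ operations and, with probability at least $0.99$, the pair
$(U_r,V_r)$ satisfies $\rank H_{D_r}=\nu_r$ for every block size $r\leq r_0$.
Over $\Q$, with the subset $\{1,\dots,c_0n^2\}$, the entries of $U$ and $V$
are integers of $O(\log^2n)$ bits, and applying $U$ lengthens the operands by
$O(\log^2n)$ bits at most.
\end{lem}

The proof is in appendix \ref{app:proj}.

\subsection{Minimal polynomial: halving the block size}

Villard \cite{Vil26} keeps the sequence $(S_i)$ exact, extends it with a
truncated generator, and halves the block size. Algorithm \ref{alg:imp} is
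this recursion, with primes in place of truncation. It starts from a block
size $r_0$ at which sparse products are affordable.

\begin{algorithm}
\caption{\texttt{BlockIMP}: integer minimal polynomial}\label{alg:imp}
\begin{algorithmic}[1]
\REQUIRE $A\in\Z^{n\times n}$ and a block size $r_0$
\ENSURE the minimal polynomial $f_1$ of $A$, with probability at least $0.9$
\STATE Draw $U$ and $V$ by lemma \ref{lem:proj} over $\Q$
\STATE Compute $UA^iV$ over $\Z$ for $i\leq2D_{r_0}$, by sparse products
\FOR{$r=r_0,r_0/2,\dots,2$}
\STATE Modulo $\SO(D_rb)$ random primes, extend $(U_rA^iV_r)$ to
$i\leq4D_r$ by (B2)
\STATE Recover these terms over $\Z$ and keep their leading blocks of order
$r/2$
\ENDFOR
\STATE Modulo $\SO(nb)$ random primes, compute the minimal polynomial of
$(U_1A^iV_1)$
\STATE Return the polynomial obtained by Chinese remaindering
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:imp}
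Algorithm \ref{alg:imp} is correct and runs in time
$\SO\big(n^2b\,(m/r_0+r_0^{\omega-2})\big)$.
\end{lem}

\begin{proof}
The entries of $UA^iV$ have $\SO((i+1)b)$ bits. The coefficients of a monic
divisor of $\chi_A$ are at most $(1+n2^b)^n$ in absolute value. So the stated
numbers of primes suffice.

Assume the conclusion of lemma \ref{lem:proj}. For each $r$, fix a nonzero
minor of order $\nu_r$ of $H_{D_r}$. The product of these minors has
$\SO(n^2b)$ bits. Draw the primes, without repetition, between $Y$ and $2Y$,
where $Y$ is a sufficiently large fixed power of $2nb$. With probability at
least $0.99$, none of them divides the product. For such a prime $p$, writing
$\rank_p$ for the rank modulo $p$,
\[
\nu_r\leq\rank_pH_{D_r}\leq\rank_pH_\infty\leq\rank_\Q H_\infty\leq\nu_r .
\]
Thus (B2) applies modulo $p$. Since $4D_r=2D_{r/2}$, each pass of the loop
supplies the exact terms needed by the next one. For $r=1$, the image of $f_1$
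annihilates the sequence and has degree $\rank_pH_\infty$. It is therefore the
minimal polynomial of the sequence.

Step 2 makes $O(r_0D_{r_0})=O(n)$ products by $A$ and by $U$, on vectors with
entries of $\SO(D_{r_0}b)$ bits. This costs $\SO(n^2mb/r_0)$. With remainder
trees and fast Chinese remaindering, the pass for $r$ costs
$\SO(D_rb\cdot r^\omega D_r)=\SO(n^2r^{\omega-2}b)$. The last two steps cost
$\SO(n^2b)$.
\end{proof}

\subsection{Multiplicities: traces and Hensel lifting}

\texttt{CIA} uses the trace of $A$ as a check. We use the traces of the first
powers of $A$ to find the multiplicities. The lifting step, which avoids
factoring over $\Z$, is taken from \cite{Sto,DPS}.

\begin{lem}\label{lem:mult}
Given $A$, its minimal polynomial $f_1$ and a block size $r$, one can compute
$\chi_A$ with probability at least $0.9$ in time
$\SO(n^2m/r+nr^{\omega-1}+n^2b)$.
\end{lem}

\begin{proof}
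Let $g$ be the squarefree part of $f_1$. Its discriminant has $\SO(n^2b)$
bits. We draw primes as above, so we may assume that they exceed $c_0n^2$ and
do not divide this discriminant. Modulo each of them,
$g\equiv f_1/\gcd(f_1,f_1')$. This gives $g$ in time $\SO(n^2b)$.

Now work modulo one such prime $p$. Let $\bar f_1,\bar f_2,\dots$ be the
invariant factors of $A$ modulo $p$. Lemma \ref{lem:proj}, facts (B1)--(B3)
and a polynomial determinant give $F=\bar f_1\cdots\bar f_r$ in
$\SO(nm+nr^{\omega-1})$ operations. Here we use that a determinant of order
$r$ and degree $D$ costs $\SO(r^\omega D)$ \cite{LNZ}.

Every root of $E=\chi_A/F$ is a root of $\bar f_{r+1}$, whose degree is at
most $n/(r+1)<D_r$. The power sums of the roots of $E$ therefore satisfy a
linear recurrence of order less than $D_r$. They equal $\tr A^i$ minus the
power sums of the roots of $F$. Iterating $A$ on the $n$ basis vectors gives
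$\tr A^i$ for $i<2D_r$, in $O(nmD_r)$ operations. The Berlekamp--Massey
algorithm extends the power sums up to index $n$. Since $p>n$, Newton's
identities give $E$, and hence $\chi_A$ modulo $p$.

Let $\chi_A=\prod_ig_i^i$ be the squarefree decomposition over $\Z$, so that
$g=\prod_ig_i$. As $g$ remains squarefree modulo $p$, the images of the $g_i$
form the squarefree decomposition of $\chi_A$ modulo $p$. Lift this coprime
factorization of $g$ to a modulus larger than $2(1+n2^b)^n$. By the uniqueness
of Hensel lifting, we recover the $g_i$. The lifting and the final product
cost $\SO(n^2b)$ \cite[Chapter 15]{GG}.
\end{proof}

\begin{thm}\label{thm:upper}
For $1\leq r\leq n$, a Monte Carlo algorithm computes the minimal and
characteristic polynomials of $A$ in $\SO\big(n^2b\,(m/r+r^{\omega-2})\big)$
bit operations. With classical matrix multiplication and $r=\sqrt m$, this is
$\SO(n^2\sqrt m\,b)$.
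\end{thm}

\begin{proof}
Round $r$ down to a power of two and apply lemmas \ref{lem:imp} and
\ref{lem:mult}.
\end{proof}

The second stage is the cheaper one. The lower bounds therefore already apply
to the first.

\begin{cor}
Under the combinatorial clique hypothesis, no combinatorial algorithm computes
the minimal polynomial of simple undirected graphs of degree at most $8$ in
time $O(n^{5/2-\varepsilon})$, for any $\varepsilon>0$. Corollary
\ref{cor:directed}(i) also holds for the minimal polynomial, provided that
$\mu<2$ or $\beta>0$.
\end{cor}

\begin{proof}
Take $\omega=3$ and $r=\Theta((nm)^{1/3})$ in lemma \ref{lem:mult}. It yields
$\chi_A$ from $f_1$ in time $\SO(n^{5/3}m^{2/3}+n^2b)$. For graphs of bounded
degree, this is $\SO(n^{7/3})$. In general,
$\frac53+\frac23\mu<2+\frac12\mu+\beta$ whenever $\mu<2$ or $\beta>0$.
\end{proof}

\section{Conclusion}

For combinatorial algorithms, and under the combinatorial clique hypothesis,
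the cost of the integer characteristic polynomial is $n^2\sqrt m\,b$, up to
subpolynomial factors. This measures how far the Chinese remaindering of
\cite{DPW} can be improved in the worst case: by a factor $\sqrt m$, and no
more. The first $nb/\sqrt m$ primes each cost at least as much as a run of
Wiedemann's method, and the remaining ones come at no further cost. For graphs
of bounded degree, the exponent is $5/2$.

Two questions remain. With fast matrix multiplication, our reductions do not
show that the exponent $3-1/(\omega-1)$ is optimal. They also give no
superquadratic bound for the determinant of a sparse integer matrix, which can
be evaluated at a prime but not at a point.

\appendix
\section{On the block projections}\label{app:proj}

Switching networks are classical preconditioners \cite{Wie,Chen}. We need one
that can produce every sparse matrix. Such networks are known \cite{Tho,Dao},
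and we recall a construction.

\subsection{A network for all sparse matrices}

A matrix of order $\bar n$ with at most $\bar n$ nonzero entries can be
written as $G_1^T\Lambda G_2$. Here $\Lambda$ is diagonal and holds the
entries. The matrices $G_1$ and $G_2$ have a single $1$ in each row, and
record the positions of the entries.

Such a matrix $G_i$ copies each input to some set of outputs. After a
permutation of the outputs, these sets are intervals. A permutation of the
inputs brings each required input to the start of its interval. The intervals
are then filled in $\log_2\bar n$ steps. At step $j\geq0$, a position whose
offset in its interval lies in $[2^j,2^{j+1})$ copies the position $2^j$
places earlier, and the other positions keep their values. The two
permutations are realized by Bene\v{s} networks \cite{Ben}, with $O(\log n)$
steps each.

Every step is a matrix supported on a fixed set of at most $2\bar n$
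positions. Put a separate indeterminate at each of these positions, and on the
diagonal of $\Lambda$. We obtain a product $R(\xi)$ of $O(\log n)$ sparse
factors. Over any field, every matrix of order $\bar n$ with at most $\bar n$
nonzero entries is a specialization of $R(\xi)$.

\subsection{Proof of lemma \ref{lem:proj}}

\begin{proof}
Fix $r$, and first let $U_r$ and $V_r$ have indeterminate entries. By (B1),
some minor of order $\nu_r$ of $H_{D_r}$ is a nonzero polynomial. Its degree
in the entries of $U_r$ is $\nu_r\leq n$. Choose one of its monomials, and set
to zero the entries of $U_r$ that do not occur in it. The minor remains
nonzero, and $U_r$ now has at most $n$ nonzero entries.

This matrix is a specialization of the leading $r\times n$ block of $R(\xi)$.
So the minor is also nonzero when $U_r$ is that block. As a polynomial in
$\xi$ and the entries of $V_r$, it has degree $O(n\log n)$. The product of
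these minors over all block sizes has degree $O(n\log^2n)$.

Draw $\xi$ and the entries of $V$ uniformly from the given subset, and let $U$
be the leading $r_0\times n$ block of $R(\xi)$. For $c_0$ large enough, the
Schwartz--Zippel lemma shows that the product is nonzero with probability at
least $0.99$. We apply $U$ one factor at a time, in $O(n\log n)$ operations.
Over $\Z$, each of the $O(\log n)$ factors lengthens the operands by
$O(\log n)$ bits.
\end{proof}

\end{document}
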